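# Bounded Context-free Backbones and the Well-foundedness of Subsumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Bottom-up parsing with a unification grammar terminates if the grammar has a context-free backbone in which no nonterminal derives itself. Many grammars come without a backbone. We ask whether one can be found, allowing its $k$ nonterminals to be labeled by arbitrary feature structures. We prove that this is decidable when feature structures are acyclic, with unification failing on cycles. For each fixed $k\ge1$, with the signature part of the input, the problem is complete for $k$-fold exponential time. The lower bound holds for every condition that admits these grammars and guarantees a decidable language. When cycles are allowed, no such condition is decidable, even for $k=1$.

## 1 Introduction

Unification grammars can generate undecidable languages, and conditions of *off-line parsability* were introduced to exclude this. The conditions that can be tested inspect a context-free skeleton supplied by the grammar writer, or the way rules combine with one another. The more general conditions of Shieber (1992) and of Wintner and Francez (1999) only require that a suitable function with finite range exist, and give no way of finding it. Wintner and Francez proved that subsumption is well-founded on acyclic feature structures, though not on cyclic ones, and applied this to the termination of a parser. We apply it to the search for the finite abstraction itself.

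Let $\mathrm{OLP}_k$ be the class of grammars that have an off-line parsable backbone with at most $k$ nonterminals, each labeled by a feature structure of unrestricted size. For acyclic structures we show that $\mathrm{OLP}_k$ is decidable and $k$-EXPTIME-complete, the signature being part of the input. Each nonterminal thus costs exactly one exponential. A more liberal definition cannot avoid this cost: it is already $k$-EXPTIME-hard to tell the members of $\mathrm{OLP}_k$ from the grammars whose language is undecidable. For cyclic structures no algorithm tells them apart, even when $k=1$. The proofs also show that the most specific generalization analysis of logic programs, over finite terms and with one atom per predicate, is $k$-EXPTIME-complete for $k$ predicates besides equality.

Section 2 fixes the notation. Section 3 defines backbones and relates them to earlier conditions. Section 4 gives the algorithm and section 5 the lower bound. Section 6 shows that neither the bound on $k$ nor acyclicity can be given up.

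## 2 Feature structures and grammars

We follow Carpenter (1992) and impose no appropriateness conditions. A **signature** consists of a finite set of features and a finite, bounded complete partial order of types with least element $\bot$. Types with no common upper bound **clash**. A **graph** is a finite set of typed nodes, with arcs labeled by features, such that at most one arc with a given label leaves each node. A node is **blank** if it has type $\bot$ and no outgoing arcs. A **typed feature structure** (TFS) is a graph with a root from which every node is accessible. We write $\Pi(A)$ for the set of paths defined at the root of $A$, and $A.\pi$ for the node reached by $\pi$.

A **morphism** between graphs preserves labeled arcs and sends every node to a node of at least as specific a type. $A$ **subsumes** $B$, written $A\sqsubseteq B$, if there is a root-preserving morphism from $A$ to $B$. Isomorphic TFSs are identified. Any two TFSs have a greatest lower bound, their **generalization** $A\sqcap B$. It is the accessible part of their product, in which each pair of nodes has the greatest lower bound of the two types.

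**Lemma 2.1 (Wintner and Francez).** *Let $A$ be an acyclic TFS over at most $n$ types. Every TFS that subsumes $A$ has at most $|\Pi(A)|$ nodes. Every strictly decreasing sequence that starts with $A$ has at most $(n+1)|\Pi(A)|$ members.*

**Proof:** If $B\sqsubseteq A$ then $\Pi(B)\subseteq\Pi(A)$, which gives the first claim. Let $r(q)$ be the number of types strictly below the type of the node $q$, and let $Q_B$ be the set of nodes of $B$. Wintner and Francez (1999, section 3) show that the rank
$$|\Pi(B)|+\sum_{\pi\in\Pi(B)}r(B.\pi)+\bigl(|\Pi(B)|-|Q_B|\bigr)$$
is strictly monotone on acyclic TFSs. It is positive and at most $(n+1)|\Pi(B)|$. □

To **unify** two nodes of a graph is to merge them, and then repeatedly merge the targets of equally labeled arcs that leave a merged node. A merged node gets the least upper bound of the types involved, and unification fails if there is none. We distinguish two settings. In the **acyclic setting** all graphs are acyclic, and unification also fails if it creates a cycle. In the **cyclic setting** cycles are allowed everywhere.

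A **rule** $\rho$ is a graph with a distinguished **head** and $m\ge0$ distinguished **daughters**, from which all nodes are accessible. It is **empty** if $m=0$ and a **unit rule** if $m=1$. To compute $\rho(A_1,\dots,A_m)$, take disjoint copies of $\rho$ and of the TFSs $A_i$, unify the $i$-th daughter with the root of $A_i$ for every $i$, and keep what is accessible from the head. The value is undefined if unification fails.

**Lemma 2.2.** *In either setting, if $A_i\sqsubseteq B_i$ for every $i$ and $\rho(B_1,\dots,B_m)$ is defined, then $\rho(A_1,\dots,A_m)$ is defined and subsumes it.*

**Proof:** There is a morphism from the disjoint union of $\rho$ and the $A_i$ to the unified graph for the $B_i$. It identifies each daughter with the corresponding root, and hence any two nodes that unification merges. A clash or a cycle would therefore have an image in the unified graph for the $B_i$. So unification succeeds, and the morphism factors through its result. □

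A **grammar** $G$ consists of a signature, finitely many rules, a finite set of words with a TFS $\mathit{Cat}(w)$ for each word $w$, and a start symbol, which is a TFS. Its **size** $n\ge2$ is the length of its description, including the signature.

**Derivation trees** and their **categories** are defined together. A word $w$ is a tree of category $\mathit{Cat}(w)$. A node labeled $\rho$, placed above trees of categories $A_1,\dots,A_m$, forms a tree of category $\rho(A_1,\dots,A_m)$ if that value is defined. Categories obtained in the second way are **phrasal**. The **language** $L(G)$ consists of the yields of the trees whose category unifies with the start symbol.

Finally, $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPTIME consists of the problems solvable in deterministic time $\exp_k(n^{O(1)})$. Hardness refers to polynomial-time many-one reductions.

## 3 Backbones

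Off-line parsability goes back to Kaplan and Bresnan (1982). Pereira and Warren (1983) and Johnson (1988) state it as a property of a context-free skeleton that can be read off the rules. Haas (1989) objected that natural grammars need not have such a skeleton, and required instead a bound on the depth of the trees for each sentence length. Shieber (1992) requires a function $F$ with finite range, satisfying $F(A)\sqsubseteq A$, that separates the categories of nested constituents with the same yield. Wintner and Francez (1999) ask only that it separate incomparable categories. Jaeger, Francez and Wintner (2005) proved several of the general conditions undecidable and proposed a decidable one.

The range of Shieber's function plays the part of a set of nonterminals. We ask that this set also be closed under the rules.

**Definition 3.1 (Backbone).** *Let $N$ be a finite set of nonterminals, each $X\in N$ being labeled by a TFS $\lambda(X)$. For a word $w$ put $\lambda(w)=\mathit{Cat}(w)$. An **instance** is a tuple $(\rho,Y_1,\dots,Y_m)$, where $\rho$ is a rule with $m$ daughters and each $Y_i$ is a nonterminal or a word. Its **value** is $\rho(\lambda(Y_1),\dots,\lambda(Y_m))$.*

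*A **backbone** of $G$ is a triple $(N,\lambda,P)$, where $P$ is a finite set of context-free productions such that, whenever an instance $(\rho,Y_1,\dots,Y_m)$ has a defined value $R$, some production $X\to Y_1\cdots Y_m$ in $P$ satisfies $\lambda(X)\sqsubseteq R$.*

**Definition 3.2 (Off-line parsability).** *A backbone is **off-line parsable** iff $X\Rightarrow^+X$ holds for no nonterminal $X$. In each setting, $\mathrm{OLP}_k$ is the class of grammars that have an off-line parsable backbone with at most $k$ nonterminals.*

Backbones in this sense are essentially the context-free approximations obtained by *restriction* (Shieber, 1985; Kiefer and Krieger, 2000). There the user chooses the information to be kept. Here only the number of nonterminals is given.

Call a class of grammars **safe** if each of its members has a decidable language. This is the least that any notion of off-line parsability has to provide.

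**Lemma 3.3.** *In either setting, every phrasal category is subsumed by a label of any given backbone. If $G\in\mathrm{OLP}_k$, then every branch of a derivation tree with yield $v$ contains at most $k(|v|+1)$ rule nodes. Hence every string has finitely many derivation trees, and $\mathrm{OLP}_k$ is safe.*

**Proof:** Working upwards and using lemma 2.2, assign to each rule node a nonterminal whose label subsumes its category, in such a way that the tree becomes a context-free derivation. Suppose that one node properly dominates another, that their yields have equal length, and that both are assigned $X$. The subtrees branching off between them have empty yields, so $X\Rightarrow^+X$. With an off-line parsable backbone, a branch therefore has at most $k$ rule nodes for each length of yield. The finitely many trees of the resulting depth can be enumerated. □

The decidable conditions mentioned above supply particular backbones. Suppose that all heads, daughters and lexical categories take their root types from a set of pairwise clashing types, and that in the skeleton formed by these types no symbol derives itself. Then one-node labels form an off-line parsable backbone.

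Suppose instead that there are no empty rules, and that only finitely many sequences of unit rules can be applied in succession to the blank TFS. For grammars without empty rules, the decidable condition of Jaeger, Francez and Wintner implies this, since it prevents a rule from recurring in a chain of unit rules. Take these sequences as nonterminals, labeled by their results. A branching rule leads to the empty sequence, and so does a unit rule applied to a word. A unit rule applied to a nonterminal extends the sequence. This backbone is off-line parsable.

Backbones can also exploit the lexicon, as neither of these tests does. Consider a rule that drops an optional complement:
$$[\mathit{verb},\ \mathrm{SUBCAT}:x]\ \longrightarrow\ [\mathit{verb},\ \mathrm{SUBCAT}:[\mathit{nelist},\ \mathrm{REST}:x]].$$
Its skeleton is a cycle, and it can be applied to the blank TFS any number of times. Let the only word be a verb whose list has two cells and ends in a type that clashes with *nelist*. Then the verbs with lists of lengths one and zero label a backbone, and the grammar is in $\mathrm{OLP}_2$.

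## 4 Finding backbones

In this section and the next we work in the acyclic setting. There are infinitely many candidate labels, but only finitely many ways of distributing the instances among $k$ nonterminals. We show that each distribution has a best labeling, which can be computed.

**Definition 4.1 (Plan).** *A **plan** is a function $\tau$ from the instances over the words and the nonterminals $1,\dots,k$ to the set $\{1,\dots,k\}$.*

Given $\tau$, start with all nonterminals unlabeled. Look for an instance $I$ whose symbols all have labels, whose value $R$ is defined, and for which $X=\tau(I)$ satisfies one of the following.

1. $X$ is unlabeled. Then set $\lambda(X):=R$.
2. $\lambda(X)\not\sqsubseteq R$. Then set $\lambda(X):=\lambda(X)\sqcap R$.

Repeat, always taking the first such instance in a fixed order. If none remains, the labeled nonterminals form a backbone $B_\tau$. Its productions are $\tau(I)\to Y_1\cdots Y_m$ for the instances $I=(\rho,Y_1,\dots,Y_m)$ whose value is defined.

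Iterated generalization is a familiar device. Marriott, Naish and Lassez (1990) use it to analyze logic programs, Samuelsson (1993) uses generalization to avoid non-termination in unification grammars, and partial deduction uses it to bound sets of atoms (Leuschel and Bruynooghe, 2002). We need an exact bound on its cost, and the fact that trying all plans misses nothing.

**Lemma 4.2.** *The procedure halts, and no label ever has more than $\exp_k(4n^3)$ nodes. For fixed $k$ it runs in time $\exp_k(n^{O(1)})$.*

**Proof:** Order the nonterminals by the time at which they first receive a label. Put $p_0=n$ and $p_i=2^{2n^2p_{i-1}}$. We claim that every label ever held by the $i$-th nonterminal has at most $p_i$ paths, and so at most $p_i$ nodes.

Its first label is the value of an instance over words and earlier nonterminals. Unification creates no nodes, so this label has $s\le n+np_{i-1}\le2np_{i-1}$ nodes. Its paths are shorter than $s$, so there are at most $n^s\le p_i$ of them. All later labels subsume the first, which proves the claim.

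The numbers $q_i=4n^2p_i$ satisfy $q_i=4n^2\,2^{q_{i-1}/2}\le2^{q_{i-1}}$. Thus $p_k\le\exp_k(4n^3)$.

Step 2 strictly decreases a label, so by lemma 2.1 there are at most $k(n+1)p_k$ updates. Each requires examining at most $n(k+n)^n$ instances, in time polynomial in $p_k$ per instance. □

**Lemma 4.3.** *Let $(N,\lambda',P')$ be a backbone with $N\subseteq\{1,\dots,k\}$. There is a plan $\tau$ such that all productions of $B_\tau$ are in $P'$, and every nonterminal $X$ of $B_\tau$ is in $N$ and satisfies $\lambda'(X)\sqsubseteq\lambda(X)$.*

**Proof:** If an instance over $N$ and the words has a defined value under $\lambda'$, let $\tau$ send it to a nonterminal provided by definition 3.1. Define $\tau$ arbitrarily elsewhere.

We show that throughout the procedure every labeled $X$ is in $N$ and satisfies $\lambda'(X)\sqsubseteq\lambda(X)$. Suppose that this holds, and that $I$ has the value $R$ under $\lambda$. By lemma 2.2 it has a value $R'\sqsubseteq R$ under $\lambda'$. So $X=\tau(I)$ is in $N$, the corresponding production is in $P'$, and $\lambda'(X)\sqsubseteq R'\sqsubseteq R$. Both kinds of update therefore preserve the invariant, since $\sqcap$ is a greatest lower bound. The same argument, applied to the final labels, gives the claim about productions. □

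**Theorem 4.4.** *In the acyclic setting there is an algorithm that, given $G$ and $k\ge1$, decides whether $G\in\mathrm{OLP}_k$ and if so constructs a backbone witnessing it. For fixed $k$ it runs in time $\exp_k(n^{O(1)})$.*

**Proof:** Deleting productions preserves off-line parsability. By lemma 4.3, then, $G\in\mathrm{OLP}_k$ iff some $B_\tau$ is off-line parsable. Testing for $X\Rightarrow^+X$ takes time polynomial in the size of the set of productions. There are at most $k^{n(k+n)^n}$ plans. This is $1$ for $k=1$, and $\exp_2(n^{O(1)})$ for fixed $k\ge2$. Lemma 4.2 now gives the bound. □

The same argument decides the existence of a $k$-nonterminal backbone with any decidable property of productions that survives their deletion. It also bounds the most general categories of a grammar in terms of their number, however long their derivations may be.

**Corollary 4.5.** *In the acyclic setting, suppose that $k$ pairwise incomparable phrasal categories $A_1,\dots,A_k$ together subsume all phrasal categories of $G$. Then each has at most $\exp_k(4n^3)$ nodes.*

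**Proof:** The $A_i$ label a backbone. Take $B_\tau$ from lemma 4.3. By lemma 3.3, for each $i$ there is a $j$ with $A_j\sqsubseteq\lambda(j)\sqsubseteq A_i$. Hence $j=i$ and $A_i=\lambda(i)$, and lemma 4.2 applies. □

## 5 Hardness

A small TFS can have exponentially many paths. Moving down the subsumption order can replace its shared nodes by exponentially many copies, and one nonterminal can stand for the whole descent. A single unification then strings the copies into a long chain, from which the next descent starts. We arrange for actual derivations to carry out this process $k$ times.

In all constructions below, any two distinct types other than $\bot$ clash. Fix a recursively enumerable but undecidable set $H\subseteq\{a,b\}^*$. As in Johnson (1988), a fixed set $U$ of rules turns a one-node category of type $u$, followed by a string $v\in\{a,b\}^*$, into the start symbol iff $v\in H$. The rules collect $v$ in a list and then run a Turing machine on it, with the state as root type and the tape as two lists. No cycles arise. The start symbol, and the head and first daughter of each rule of $U$, have types reserved for $U$, among them $u$. Any other daughter has the type of the word $a$ or $b$.

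Each of our grammars consists of $U$, the words $a$ and $b$, a third word $w_0$, and further rules. The root of $\mathit{Cat}(w_0)$, and the heads and daughters of the further rules, have new types $t_0,t_1,\dots$. The one exception is a unit rule, the **trigger**, whose head is a single node of type $u$. If all labels have root types among the $t_i$, no instance of a rule of $U$ has a defined value.

**Lemma 5.1.** *In either setting, if the trigger occurs in some derivation tree, then the language of such a grammar is undecidable.*

**Proof:** The language is $L_0H$, where $L_0\subseteq w_0^*$ is the set of yields of the trees whose root is labeled by the trigger. For a fixed $z\in L_0$, the string $zv$ with $v\in\{a,b\}^*$ is in the language iff $v\in H$. □

Given a finite set of features called **fields**, a **record** is a node of type $\bot$ whose outgoing arcs are labeled by exactly the fields. We use the same word for a TFS whose root is such a node.

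**Definition 5.2 (Constructor).** *A **constructor** is an acyclic rule $C$ with two daughters, all of whose nodes have type $\bot$, such that:*

- *the head and the daughters are distinct records, over the same fields, with no incoming arcs;*
- *the fields of the daughters lead to pairwise distinct blank nodes.*

*For a record $B$ let $C^0(B)=B$ and $C^{j+1}(B)=C(C^j(B),C^j(B))$.*

Unifying the daughters of a constructor with records only attaches its blank nodes to their field values. It cannot fail, even if both daughters are unified with the same record. In $C^{j+1}(B)$, however, the two arguments are disjoint copies. We specify a constructor by giving the fields of its head in terms of its daughters $X$ and $Y$. We write $\langle x,y\rangle$ or $\langle x,y,z\rangle$ for a new node whose arcs $1,2$ or $1,2,3$ lead to the listed nodes.

**Definition 5.3 (Array).** *An **array** of length $M$ over a constructor $C$ is a record with fields $\mathrm{FIRST}_1$, $\mathrm{FIRST}_2$, $\mathrm{LAST}$, $\mathrm{IN}_1$, $\mathrm{IN}_2$, $\mathrm{OUT}$. Below its root are disjoint copies $C_1,\dots,C_M$ of the graph $C$ and three disjoint trees of nodes of type $\bot$, such that:*

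- *$\mathrm{FIRST}_b$ leads to the $b$-th daughter of $C_1$, and $\mathrm{LAST}$ to the head of $C_M$;*
- *$\mathrm{IN}_1$, $\mathrm{IN}_2$ and $\mathrm{OUT}$ lead to the roots of the trees, which all have the same paths;*
- *the trees meet the copies only in the leaves at certain paths $\alpha_1,\dots,\alpha_{M-1}$. The path $\alpha_j$ leads in $\mathrm{OUT}$ to the head of $C_j$, and in $\mathrm{IN}_b$ to the $b$-th daughter of $C_{j+1}$.*

For $M=1$ we take the trees to be single blank nodes. Arrays are concatenated by the following constructor, $\mathit{Join}$:
$$\begin{aligned}\mathrm{FIRST}_b&=X.\mathrm{FIRST}_b,&\mathrm{IN}_b&=\langle X.\mathrm{IN}_b,\ Y.\mathrm{FIRST}_b,\ Y.\mathrm{IN}_b\rangle,\\ \mathrm{LAST}&=Y.\mathrm{LAST},&\mathrm{OUT}&=\langle X.\mathrm{OUT},\ X.\mathrm{LAST},\ Y.\mathrm{OUT}\rangle.\end{aligned}$$
The middle entries supply the new path $\alpha_j$, which connects the last copy in $X$ with the first copy in $Y$. So if $B$ is an array of length $1$ over $C$, then $\mathit{Join}^j(B)$ is an array of length $2^j$ over $C$.

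Given a constructor $C$, a record $B$ over its fields, and types $t$ and $t'$, we define two rules, $\mathit{seed}$ and $\mathit{step}$. In both, the first daughter has type $t$ and a feature VAL leading to a node $A$. The nodes $A.\mathrm{FIRST}_1$ and $A.\mathrm{FIRST}_2$ are the roots of two disjoint copies of $B$. The head has type $t'$ and two features,
$$\mathrm{VEC}=A.\mathrm{OUT},\qquad\mathrm{VAL}=A.\mathrm{LAST}.$$
The rules differ as follows.

- $\mathit{seed}$ has no other daughter, and $A.\mathrm{IN}_1=A.\mathrm{IN}_2=A.\mathrm{OUT}$.
- $\mathit{step}$ has two more daughters $x_1,x_2$ of type $t'$, and $A.\mathrm{IN}_b=x_b.\mathrm{VEC}$ for $b=1,2$.

**Lemma 5.4.** *Let $D$ be an acyclic TFS with root type $t$ whose VAL is an array of length $M$ over $C$. Let $D'$ have root type $t'$ and two features. Its VEC is a tree shaped like OUT, with $C^j(B)$ at $\alpha_j$ for $1\le j<M$. Its VAL is $C^M(B)$. These $M$ records are pairwise disjoint. Then:*

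1. *$\mathit{seed}(D)$ is defined, and $D'\sqsubseteq\mathit{seed}(D)$;*
2. *$\mathit{step}(D,D',D')=D'$;*
3. *if $Z_0=\mathit{seed}(D)$ and $Z_{i+1}=\mathit{step}(D,Z_i,Z_i)$, then all $Z_i$ are defined and $Z_M=D'$.*

**Proof:** Call a *state* an acyclic TFS of the same form as $D'$, except that its $M$ records are arbitrary and may share descendants.

In $\mathit{seed}(D)$ the three trees are merged node by node, so both daughters of $C_{j+1}$ are merged with the head of $C_j$. In $\mathit{step}(D,S_1,S_2)$, where $S_1,S_2$ are states, the tree $\mathrm{IN}_b$ is merged with the tree of $S_b$. So the $b$-th daughter of $C_{j+1}$ is merged with the $j$-th record of $S_b$. In both cases the daughters of $C_1$ are merged with the roots of the copies of $B$.

The only further merges attach the blank nodes of each $C_j$ to the field values of its arguments. No types clash. No arc leads back from an argument to the copy attached to it, or to an inner node of the trees, so no cycle arises. Both rules thus yield states whose $j$-th record is the head of $C_j$.

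By induction on $j$, $C^j(B)$ subsumes the $j$-th record of $\mathit{seed}(D)$: in the inductive step, map both arguments into the preceding record. The records of $D'$ are disjoint, so these morphisms combine to prove (1).

Call the $j$-th record of a state *free* if it is a copy of $C^j(B)$ that shares no node with the other records. In $\mathit{step}(D,S_1,S_2)$ the first record is free. Record $j+1$ consists of nodes of $C_{j+1}$ and of the $j$-th records of $S_1$ and $S_2$. Since the daughters of a rule receive disjoint copies, it is free whenever those two records are free. Hence the first $i$ records of $Z_i$ are free, for $i\le M$. A state all of whose records are free is $D'$. This gives (2) and (3). □

The last descent builds a grid on which unification simulates a machine. We use the constructor $\mathit{Tile}$, with fields W, E, S, N, P, Q, O:
$$\begin{gathered}\mathrm W=\langle X.\mathrm S,Y.\mathrm S\rangle,\qquad\mathrm E=\langle X.\mathrm N,Y.\mathrm N\rangle,\qquad\mathrm S=X.\mathrm W,\qquad\mathrm N=Y.\mathrm E,\\ \mathrm P=\langle X.\mathrm P,X.\mathrm E,Y.\mathrm P\rangle,\qquad\mathrm Q=\langle X.\mathrm Q,Y.\mathrm W,Y.\mathrm Q\rangle,\qquad\mathrm O=X.\mathrm O.\end{gathered}$$
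It places $Y$ to the east of $X$, stores the two facing borders in P and Q, and exchanges the horizontal and vertical directions.

A **cell** is a record $B$ whose W, E, S and N are four distinct *side nodes*, and whose P and Q are blank nodes that occur nowhere else. By induction, $\mathit{Tile}^{2d}(B)$ is a $2^d\times2^d$ grid of disjoint copies of the cell, in their original orientation. Its P and Q are disjoint trees of the same shape. For each pair of adjacent cells they hold the two facing side nodes at the same path. Its O is that of the south-western cell, $(0,0)$. To **test** such a record is to unify its P with its Q, and the nodes $\mathrm O.{+}$ and $\mathrm O.{-}$ with each other.

The next proof represents a truth value by whether two nodes are merged, an idea due to Dwork, Kanellakis and Mitchell (1984).

**Lemma 5.5.** *Given a deterministic one-tape Turing machine, started on an empty tape, one can construct in polynomial time a cell $B$ such that for every $d\ge1$:*

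1. *if the machine never accepts, the test succeeds on $\mathit{Tile}^{2d}(B)$;*
2. *if it accepts in fewer than $2^{d-1}$ steps, the test fails.*

**Proof:** Assume that the head starts on square $0$ and never moves to its left. Write the state into the scanned symbol. Let $0$ be the empty symbol and $s$ the initial symbol of square $0$. Let $\delta(\alpha,\beta,\gamma)$ be the next symbol of a square that holds $\beta$ between $\alpha$ and $\gamma$.

Cell $(x,y)$ describes square $x$ at time $y$ by the following Horn clauses. A superscript refers to the adjacent cell in that direction.
$$\begin{gathered}\mathit{origin}\to\mathit{row},\qquad\mathit{origin}\to\mathit{col},\qquad\mathit{origin}\to c_s,\\ \mathit{row}\to\mathit{row}^{\mathrm E},\qquad\mathit{row}\to c_0^{\mathrm E},\qquad\mathit{col}\to\mathit{col}^{\mathrm N},\qquad\mathit{col}\to l_0,\\ c_\sigma\to l_\sigma^{\mathrm E},\qquad c_\sigma\to r_\sigma^{\mathrm W},\qquad l_\alpha\wedge c_\beta\wedge r_\gamma\to c^{\mathrm N}_{\delta(\alpha,\beta,\gamma)},\\ c_\sigma\to\mathit{acc}\quad\text{if }\sigma\text{ contains the accepting state.}\end{gathered}$$
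The only fact is *origin* in cell $(0,0)$. Read *row* as $y=0$ and *col* as $x=0$. Read $c_\sigma$, $l_\sigma$ and $r_\sigma$ as saying that the square, its left neighbor and its right neighbor, respectively, hold $\sigma$.

Every derivable atom is true under this reading. By induction on $y$, the true $c$-atom of cell $(x,y)$ is derivable whenever $x+y<2^d$. At time $y$ the head is on a square $x\le y$. So *acc* is derivable in no cell in case (1), and in some cell in case (2).

No atom depends on itself. To see this, order the atoms by $y$. Within a row put *origin* first, then *row* and *col* by increasing $x$, then the $c$-atoms, and then the rest.

To make the clauses local, regard each conclusion $q^\Delta$, where $\Delta$ is a direction, as a letter of its own. Add a letter $q_\Delta$ and the clause $q_\Delta\to q$. The atom $q^\Delta$ of a cell is to be identified with the atom $q_\Delta$ of its neighbor in direction $\Delta$. This changes neither the derivability of the old atoms nor the absence of circular dependencies.

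The cell $B$ is built as follows.

- Each letter $q$ has two nodes, $q^+$ and $q^-$. The nodes $\mathit{acc}^+$ and $\mathit{acc}^-$ have the clashing types *yes* and *no*. All other nodes have type $\bot$.
- Each clause $p_1\wedge\dots\wedge p_m\to q$ has a sequence of nodes $z_0,\dots,z_m$, where $z_0=q^+$, $z_m=q^-$, and the inner nodes are new. For each $i$, a new feature labels an arc from $p_i^+$ to $z_{i-1}$ and an arc from $p_i^-$ to $z_i$.
- Side $\Delta$ has arcs labeled $(q,\Delta,\pm)$ to the two nodes of $q^\Delta$. The opposite side has arcs with the same labels to the two nodes of $q_\Delta$.
- O has arcs labeled $+$ and $-$ to the two nodes of *origin*.

Nodes that become inaccessible in the grid take no part in unification, and we keep them for the sake of the argument.

Unifying P with Q merges facing sides, and thereby makes the intended identifications of atoms. Nothing more is merged, because no $q^\Delta$ is a premise. Say that $q^+$, $q^-$ and the inner nodes of the clauses with conclusion $q$ *belong* to the atom $q$. Let $\approx$ be the equivalence generated by $\mathit{origin}^+\approx\mathit{origin}^-$ in cell $(0,0)$, and by $z_{i-1}\approx z_i$ whenever the corresponding premise $p_i$ is derivable.

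By induction on derivations, the test merges all these pairs. Conversely, $\approx$ only relates nodes that belong to the same atom $q$. The clauses for $q$ give sequences from $q^+$ to $q^-$ with disjoint interiors. So $q^+\approx q^-$ iff $q$ is the fact or some clause for $q$ has all its premises derivable, that is, iff $q$ is derivable. Inner nodes have no outgoing arcs. Hence equally labeled arcs from equivalent nodes have equivalent targets, and $\approx$ is exactly what unification computes.

An arc that leaves a node of an atom leads to a node of an atom depending on it, so there is no cycle. A clash occurs iff *acc* is derivable in some cell. □

**Theorem 5.6.** *Let $k\ge1$ and let $\Lambda$ be a language in $k$-EXPTIME. From a string $v$ one can construct in polynomial time a grammar $G_v$, with its signature, such that in the acyclic setting:*

- *if $v\in\Lambda$ then $G_v\in\mathrm{OLP}_k$;*
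- *if $v\notin\Lambda$ then $L(G_v)$ is undecidable.*

*Consequently, in the acyclic setting every safe class that contains $\mathrm{OLP}_k$ is $k$-EXPTIME-hard, and $\mathrm{OLP}_k$ is $k$-EXPTIME-complete.*

**Proof:** Take a machine that writes $v$ and then accepts iff $v\in\Lambda$. Put $M_i=\exp_i(M_0)$, where $M_0$ is even, polynomial in $|v|$, and so large that the machine halts in fewer than $2^{M_{k-1}/2-1}$ steps.

Let $K_k=\mathit{Tile}$, and let $B_k$ be the cell of lemma 5.5. For $1\le i<k$ let $K_i=\mathit{Join}$, and let $B_i$ be the array of length $1$ over $K_{i+1}$. Besides $U$, $a$ and $b$, the grammar $G_v$ has:

- the word $w_0$, whose category $D_0$ has root type $t_0$ and, as its VAL, an array of length $M_0$ over $K_1$;
- for $1\le i\le k$, the rules $\mathit{seed}$ and $\mathit{step}$ for $K_i$, $B_i$, $t_{i-1}$ and $t_i$;
- the trigger, whose daughter has type $t_k$ and carries under VAL the two reentrancies of the test.

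This is a polynomial-time construction. Define $D_i=D_{i-1}'$ as in lemma 5.4. For $i<k$, the VAL of $D_i$ is an array of length $M_i$ over $K_{i+1}$, so the lemma applies at every stage. The VAL of $D_k$ is $\mathit{Tile}^{M_{k-1}}(B_k)$.

Suppose that $v\notin\Lambda$. By lemma 5.4(3), each $D_i$ is the category of a derivation tree. By lemma 5.5 the trigger applies to $D_k$, and by lemma 5.1 the language is undecidable.

Suppose that $v\in\Lambda$. Take nonterminals $X_1,\dots,X_k$ with $\lambda(X_i)=D_i$, write $X_0$ for the word $w_0$, and take the productions
$$X_i\to X_{i-1},\qquad X_i\to X_{i-1}X_iX_i\qquad(1\le i\le k).$$
Root types leave only one possible instance of each $\mathit{seed}$ and $\mathit{step}$ rule. By lemma 5.4(1) and (2), these productions account for them. The only possible instance of the trigger is on $X_k$, and it fails by lemma 5.5. So this is a backbone, and no nonterminal derives itself.

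A safe class that contains $\mathrm{OLP}_k$ therefore contains $G_v$ iff $v\in\Lambda$. Completeness follows from lemma 3.3 and theorem 4.4. □

When $v\in\Lambda$, the categories $D_1,\dots,D_k$ satisfy the hypothesis of corollary 4.5, and $D_k$ has at least $\exp_k(M_0)$ nodes. The number of exponentials in that corollary is thus also exact.

The result carries over to definite programs over finite terms, with equations allowed in clause bodies. Call a set of atoms *closed* if every atom derived from renamed members by one clause is an instance of a member. In its one-atom-per-predicate form, the analysis of Marriott, Naish and Lassez (1990) computes the most specific closed set with at most one atom for each predicate. It *refutes* a goal atom if no member of this set unifies with the goal.

**Corollary 5.7.** *For fixed $k\ge1$, deciding whether this analysis refutes a given goal for a given program with $k$ predicates besides equality is $k$-EXPTIME-complete.*

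**Proof:** The analysis is the procedure of section 4, with each instance sent to its head predicate and with anti-unification as $\sqcap$ (Plotkin, 1970; Reynolds, 1970). Represent terms as acyclic graphs and count positions in place of paths. Replace the rank by Reynolds's strictly monotone measure, the number of symbol occurrences minus the number of distinct variables. The proof of lemma 4.2 then gives the upper bound.

For the lower bound, translate a node into a term $g(I,T,V_1,\dots,V_m)$, where $m$ is the number of features. Here $I$ is a variable private to the node. $T$ is the type as a constant, or a private variable if the type is $\bot$. $V_j$ is the translation of the value of the $j$-th feature, or a private variable if there is none. The variables $I$ record node identity. So the translation preserves subsumption and commutes with unification, cycles corresponding to failures of the occurs check. It has polynomial size on the rules and lexicon of $G_v$, where shared nodes have bounded height.

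Translate the $\mathit{seed}$ and $\mathit{step}$ rules into clauses, with one predicate for each of $t_1,\dots,t_k$. Replace daughters of type $t_0$ by equations with the translation of $D_0$. Let the goal be the translation of the daughter of the trigger. If $v\in\Lambda$, the translations of $D_1,\dots,D_k$ form a closed set that refutes the goal, and hence so does the most specific one. If $v\notin\Lambda$, the goal succeeds, and no closed set refutes it. □

## 6 Undecidability

Theorem 4.4 assumes that $k$ is given and that structures are acyclic. We show that both assumptions are needed.

We use deterministic two-counter machines that start with zero counters in a non-halting state $q_0$ and have two halting states, $q_A$ and $q_B$. A step depends on the state and on which counters are zero, and changes at most one counter, by one. These machines simulate Turing machines (Minsky, 1967). So the machines that halt in $q_A$ and those that halt in $q_B$ are recursively inseparable: no decidable set contains all of the former and none of the latter.

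The first result follows from the usual simulation of machines by unit rules.

**Theorem 6.1.** *In either setting, no decidable safe class contains $\mathrm{OLP}_k$ for every $k$.*

**Proof:** Represent a configuration by a TFS whose root type gives the state and whose two counters are lists, with clashing types for cells and ends. Let $\mathit{Cat}(w_0)$ be the initial configuration. Use unit rules for the steps, and let the trigger apply in state $q_B$. If the machine halts in $q_A$, its successive configurations label a backbone whose productions form a path. If it halts in $q_B$, the language is undecidable by lemma 5.1. A class as in the statement would separate the two cases. □

Wintner and Francez obtain an infinite decreasing sequence of TFSs by unrolling a loop. The next proof uses such a sequence, with the unrolled part holding the transitions of a machine. The arithmetic coding is that of Minsky (1967) and Conway (1972). Its realization by unifying lists that grow at different rates is due to Devienne, Lebègue and Routier (1993).

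**Theorem 6.2.** *In the cyclic setting, no decidable safe class contains $\mathrm{OLP}_1$. In particular, $\mathrm{OLP}_k$ is undecidable in that setting for every $k\ge1$.*

**Proof:** Code state $q$, counter values $c,c'$ and time $s$ by the pair $(q,2^c3^{c'}5^s)$. For $j=6x+r$ with $0\le r<6$, the step from $(q,j)$ depends only on $e=(q,r)$. It leads to $(q',\mu j)$ for some $\mu\in\{5,10,15,5/2,5/3\}$ such that $\mu r$ is an integer. So every $e$ with a non-halting state gives the transitions
$$\mathit{left}_e(x)=(q,\,6x+r)\ \longmapsto\ \mathit{right}_e(x)=(q',\,m_ex+r_e)\qquad(x\ge0),$$
where $m_e=6\mu$ divides $180$ and $0\le r_e=\mu r<m_e$.

Define a TFS $F_i$ with root type $t_0$. For each $e$, features $L_e$ and $R_e$ lead to two lists, built with features ELT and REST. They enumerate, in order of $x$, the pairs $\mathit{left}_e(x)$ and $\mathit{right}_e(x)$, respectively, whose number is below $180i$. Their lengths are thus $30i$ and $180i/m_e$. Each list has its own cells and ends in its own blank node. Each listed pair is a single node without outgoing arcs, shared by all lists in which it occurs. Pairs with state $q_A$ have type *no*, and all other nodes below the root have type $\bot$.

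Let $E_i$ be $F_i$ with all the blank ends replaced by one node $\omega$. This node has type *no*, and its ELT and REST arcs lead to itself. In $E_0$ every list is just $\omega$. Mapping everything below the root to $\omega$ shows that $F_i\sqsubseteq E_0$. Also $F_i\sqsubseteq F_{i+1}$, since each list is extended.

Put $\mathit{Cat}(w_0)=E_0$. Besides $U$ the grammar has two rules.

- The rule $\mathit{unroll}$ has two daughters of type $t_0$. Its head is $F_1$, with the end of each list identified with the corresponding list of the first daughter. The second daughter serves only to make the rule branch.
- The daughter of the trigger has type $t_0$. It identifies $L_e$ with $R_e$ for every $e$, and gives the type *yes* to the first element of $L_{(q_0,1)}$. For $i\ge1$, that element of $E_i$ or $F_i$ is the initial pair $(q_0,1)$.

Prefixing the lists of $F_1$ amounts to renaming each old pair $(q,j)$ as $(q,j+180)$, in all lists alike. Hence $\mathit{unroll}$ takes a first daughter $E_i$ to $E_{i+1}$, and $F_i$ to $F_{i+1}$.

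Suppose that the machine halts in $q_A$. Choose $i$ such that all numbers in its run are below $180i$. On $F_i$ the trigger merges each pair of the run with the next. It thus merges a node of type *yes* with one of type *no*, and fails. By lemma 2.2 it fails on $E_0$ too. Take one nonterminal, labeled $F_i$. The defined instances of $\mathit{unroll}$ have the values $F_{i+1}$ and $E_1$. Both are subsumed by $F_i$, since lemma 2.2 gives $F_{i+1}\sqsubseteq E_1$. We obtain a backbone all of whose productions are binary, so the grammar is in $\mathrm{OLP}_1$.

Suppose that the machine halts in $q_B$. Let $Z$ be the set of pairs connected to $(q_0,1)$ by transitions taken in either direction. Each pair has at most one successor, so $Z$ consists of the pairs that lead to the final pair of the run. In particular, it contains no pair with state $q_A$. All its numbers are positive, every transition raises the exponent of $5$ by one, and every pair has finitely many predecessors. Hence $Z$ is finite. Choose $i$ such that all its numbers are below $180i$.

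On $E_i$ the trigger merges the $x$-th cells of $L_e$ and $R_e$, and their elements, for every $e$ and $x$. Beyond the end of a list, both cell and element are $\omega$. Pairs have no outgoing arcs, and only $\omega$ is both a cell and an element, so the equivalence generated by these merges forces no others. If one of $\mathit{left}_e(x)$ and $\mathit{right}_e(x)$ is in $Z$, then both are, and neither lies beyond the end of its list. So the nodes merged with $(q_0,1)$ are exactly those of $Z$. None of them has type *no*, and no other class of merged nodes contains *yes*. The trigger therefore succeeds. Since $E_i$ is the category of a derivation tree, the language is undecidable by lemma 5.1.

A decidable safe class containing $\mathrm{OLP}_1$ would separate the two kinds of machines. The last claim follows from lemma 3.3. □

The classes $\mathrm{OLP}_k$ do not contain every grammar for which parsing terminates. By lemma 3.3 their members are finitely ambiguous, so they exclude grammars that rely on a subsumption check to discard infinitely many analyses of a string. The lower bounds, however, apply to any safe extension that admits such grammars. In the acyclic setting, testing an extension of $\mathrm{OLP}_k$ is at least as hard as the search of section 4. In the cyclic setting it is undecidable.
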